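# Optimal Smoothed Online Combinatorial Optimization Using Perturbed Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed online combinatorial optimization, a learner faces a sequence of cost functions over a combinatorial set and pays for every change of decision. We determine the optimal randomized competitive ratio of this problem for arbitrary cost functions. With $n$ binary variables and weighted Hamming switching cost, the worst-case ratio is exactly $n+1$. It is attained by solving one randomly perturbed offline planning problem per step. If only $N$ decisions are feasible, the worst-case ratio is $\Theta(\log N\cdot\log\min\{N,2n/\log N\})$. If a decision has components in arbitrary metric spaces of sizes $m_1,\dots,m_k$, it is $\Theta(\sum_i\log^2m_i)$. The algorithms need only a forecast of the next cost function, and forecast errors enter additively with a coefficient independent of the dimension.

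## 1 Introduction

We study *smoothed online combinatorial optimization*, as formulated by Wang et al. (2022). A learner maintains a discrete decision, such as an assignment, a matching or a subset. In each step it pays a cost that depends on the decision and on a changing parameter, plus a switching cost for moving from its previous decision. The benchmark is the best sequence of decisions in hindsight.

Wang et al. plan over a window chosen from the uncertainty of a predictive model. Their dynamic regret is sublinear when the uncertainty tends to zero at every lead time. They turn to such forecasts because the methods of smoothed convex optimization do not carry over to discrete decisions. This leaves a basic question: what can be guaranteed when only the near future is predictable, and how much is lost by giving up convexity?

The general answer so far comes from metrical task systems, which give a competitive ratio of $O(\log^2N)$ for $N$ decisions (Bubeck et al., 2021). For $n$ binary variables this is $O(n^2)$. We show that the correct answer is $n+1$, the same guarantee that is known for convex functions of $n$ variables (Sellke, 2020).

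### Main Contribution

We prove matching upper and lower bounds with no structural assumption on the cost functions.

- **Binary variables.** Adding one random linear terminal cost to the offline planning problem gives an $(n+1)$-competitive algorithm, for every feasible region in $\{0,1\}^n$ and all switching weights (Theorem 3.3).
- **General components.** For components in metric spaces of sizes $m_i$, the ratio is $O(\sum_i\log^2m_i)$, however the costs couple them. The previous general bound was $O((\sum_i\log m_i)^2)$. For stars and ultrametrics we obtain $O(\sum_i\log m_i)$ (Theorem 3.4).
- **General feasible regions.** Every region of $N$ points in $\{0,1\}^n$ admits ratio $O(\log N\cdot\log\min\{N,2n/\log N\})$ (Theorem 3.5). This determines the ratio of each individual region up to a factor $O(\log 2n)$.
- **Lower bounds.** The constant $n+1$ is exact, and the two general bounds are tight for all values of their parameters (Theorem 3.6).

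All upper bounds extend to imperfect predictions (Corollary 3.7).

### 1.1 Related Work

**Metrical task systems.** The deterministic ratio on $N$ points is $2N-1$ (Borodin et al., 1992). The randomized ratio is $O(\log N)$ on ultrametrics and $O(\log^2N)$ in general (Bubeck et al., 2021; Coester and Lee, 2022). Bubeck, Coester and Rabani (2023) proved that *every* $N$-point metric requires $\Omega(\log N)$ and that some require $\Omega(\log^2N)$.

Our lower bounds adapt their race between branches so that its gains add across components. We combine it with the unfair task systems of Blum et al. (2000) and Seiden (1999). The composition method and the two-point bound behind our $n+1$ lower bound come from that line of work. Our upper bounds borrow the depth reduction of Bansal et al. (2015), the subtree-dependent rates of Coester and Lee, and the nets selected by ball size of Ebrahimnejad and Lee (2022).

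**Smoothed convex optimization and perturbation.** Andrew et al. (2013) proposed adding a random linear term to the work function for one-dimensional convex costs. Sellke's (2020) functional Steiner point averages the minimizers of linearly perturbed work functions, which requires convexity. Its linear ratio has the optimal order in every norm (Christianson, 2026). We show that on binary variables a single sample suffices.

Perturbed leaders are standard for static regret (Kalai and Vempala, 2005; Suggala and Netrapalli, 2020). Our conditioning on all but one random coefficient follows the isolation lemma (Mulmuley et al., 1987).

**Combinatorial problems with switching costs.** Other results exploit a particular type of cost. Gupta et al. (2014) treat linear costs on matroid bases. Hwang (2026) obtains the tight ratio $\Theta(k\log k)$ for generalized $k$-server requests on a product of unit uniform metrics.

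## 2 Problem Statement

An instance has a finite feasible region $\mathcal X$, a metric $d$, an initial decision $x_0$, and cost functions $f_t=f(\cdot,\theta_t):\mathcal X\to\mathbb R_{\ge0}$. The learner pays

$$\mathrm{cost}(\mathrm{ALG})=\sum_{t=1}^T f_t(x_t)+d(x_{t-1},x_t).$$

We call the two parts the *objective cost* and the *switching cost*. Let $\mathrm{OPT}$ be the least cost of any sequence starting at $x_0$. The input is fixed independently of the learner's random choices.

Until Section 3.6 we assume that $\theta_t$ is predicted exactly, so $f_t$ is known when $x_t$ is chosen. Nothing is known about later steps.

**Definition 2.1.** An algorithm is *$\rho$-competitive* if there is a constant $C$ such that $\mathbb E\,\mathrm{cost}(\mathrm{ALG})\le\rho\,\mathrm{OPT}+C$ for every sequence of nonnegative cost functions.

Our upper bounds have $C=0$, and our lower bounds allow any $C$. Superscripts denote components, and $\log$ is to base 2. On $\{0,1\}^n$ the switching cost is $d(x,y)=\sum_iu_i|x^i-y^i|$ with weights $u_i>0$.

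### 2.1 Example: Online Distributed Streaming Systems

In the streaming model of Wang et al., $k$ topics are assigned to $m$ servers, and moving a topic from server $j$ to server $j'$ costs $u_j+u_{j'}$. The feasible region is a product of $k$ weighted stars. Theorem 3.4 improves the ratio from $O(k^2\log^2m)$ to $O(k\log m)$, for makespan or any other cost. Over arbitrary costs this is optimal for all weights, by the universal $\Omega(\log N)$ bound.

**Paper structure.** Section 3 presents the algorithm, proves the $n+1$ upper bound and states the other results. The appendices contain their full proofs.

## 3 Planning Using Perturbations

### 3.1 The Perturbed Planning Problem

Call $\varphi:\mathcal X\to\mathbb R$ a *contraction* if $|\varphi(x)-\varphi(y)|<d(x,y)$ for all $x\ne y$.

> **Algorithm 1: Perturbed Planning**
>
> 1. Draw a random contraction $\varphi$ once.
> 2. At time $t$, minimize $\sum_{s=1}^t\big(f_s(y_s)+d(y_{s-1},y_s)\big)+\varphi(y_t)$ over plans with $y_0=x_0$.
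> 3. Execute the last decision of the plan, $x_t=y_t$.

Step 2 is one call to an exact offline solver. To analyze it, define the work function

$$W_0(x)=d(x_0,x),\qquad W_t(x)=\min_{y\in\mathcal X}\big(W_{t-1}(y)+f_t(y)+d(y,x)\big).$$

It is 1-Lipschitz in $x$ and nondecreasing in $t$, and $\min W_T=\mathrm{OPT}$. An optimal solution can return to $x_0$ at cost at most $\mathrm{OPT}$, so $W_T\le W_0+2\,\mathrm{OPT}$. Extend $W_s$ to real $s\in[0,T]$ by linear interpolation.

**Lemma 3.1.** *For every $t\ge0$, the decision $x_t$ minimizes $W_t+\varphi$. The objective cost is at most $\min(W_T+\varphi)-\varphi(x_0)\le2\,\mathrm{OPT}$.*

*Proof.* Let $G_t=\min(W_t+\varphi)$. Since $\varphi$ is a contraction, $G_0=\varphi(x_0)$ and $G_t=\min(W_{t-1}+f_t+\varphi)$. The latter minimum is attained at $x_t$. As $W_t\le W_{t-1}+f_t$, the first claim follows. Also $G_t\ge G_{t-1}+f_t(x_t)$, and summing over $t$ gives the second. ∎

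Now suppose $\mathcal X\subseteq M_1\times\dots\times M_k$ and $d=\sum_id_i$. Take $\varphi(x)=\sum_i\varphi_i(x^i)$ with independent contractions $\varphi_i$ on $M_i$. Write $\varphi_{-i}=\varphi-\varphi_i$ and define

$$g^i_s(a)=\min_{x\in\mathcal X}\big(W_s(x)+\varphi_{-i}(x)+d_i(x^i,a)\big),\qquad a\in M_i.$$

**Lemma 3.2.** *The function $g_s^i(a)$ does not depend on $\varphi_i$. It is 1-Lipschitz in $a$, and continuous, piecewise linear and nondecreasing in $s$. Moreover,*

$$g^i_0(a)=d_i(x_0^i,a)+\varphi_{-i}(x_0),\qquad g_T^i\le g_0^i+2\,\mathrm{OPT}.$$

*The minimizers of $g_s^i+\varphi_i$ are exactly the $i$-th components of the minimizers of $W_s+\varphi$.*

*Proof.* At $s=0$, the contraction property and the triangle inequality show that $x=x_0$ attains the minimum. If we add $\varphi_i(a)$ and minimize over $a$ with $x$ fixed, the unique optimum is $a=x^i$. This proves the last claim. The others follow directly from the definition and the properties of $W$. ∎

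Thus each component follows a perturbed minimizer of a nondecreasing function that is independent of its own perturbation. We can therefore analyze the components separately, even though the costs couple them.

### 3.2 Binary Variables

**Theorem 3.3.** *Let $\mathcal X\subseteq\{0,1\}^n$ and $\varphi(x)=\sum_i\xi_ix^i$, where the $\xi_i$ are independent and uniform on $(-u_i,u_i)$. Algorithm 1 has expected objective cost at most $\mathrm{OPT}$ and expected switching cost at most $\mathrm{OPT}$ in each variable. Hence*

$$\mathbb E\,\mathrm{cost}(\mathrm{ALG})\le(n+1)\,\mathrm{OPT}.$$

*Proof.* Fix $y$ with $W_T(y)=\mathrm{OPT}$. By Lemma 3.1, the objective cost is at most $\mathrm{OPT}+\varphi(y)-\varphi(x_0)$, which has mean $\mathrm{OPT}$.

Fix $i$ and condition on $\varphi_{-i}$. By Lemma 3.2, almost surely $x_t^i=1$ exactly when $\xi_i<g_t^i(0)-g_t^i(1)$. The variable switches only if $\xi_i$ lies between two consecutive thresholds. Since $g_t^i$ is nondecreasing in $t$,

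$$u_i\Pr[x_t^i\ne x_{t-1}^i\mid\varphi_{-i}]\le\tfrac12\sum_{a\in\{0,1\}}\big(g_t^i(a)-g_{t-1}^i(a)\big).$$

The right side telescopes over $t$. We have

$$g_T^i(a)\le\mathrm{OPT}+\varphi_{-i}(y)+u_i|y^i-a|,\qquad g_0^i(a)=\varphi_{-i}(x_0)+u_i|x_0^i-a|.$$

The distance terms cancel when summed over $a$. The total is thus at most $\mathrm{OPT}+\varphi_{-i}(y)-\varphi_{-i}(x_0)$, which again has mean $\mathrm{OPT}$. ∎

### 3.3 Components in General Metric Spaces

**Theorem 3.4.** *Let $\mathcal X\subseteq M_1\times\dots\times M_k$ with $d=\sum_id_i$ and $|M_i|=m_i\ge2$. There is an $O(\sum_i\log^2m_i)$-competitive algorithm. If each $M_i$ is an ultrametric or the leaf set of a weighted star, the ratio is $O(\sum_i\log m_i)$.*

*Proof sketch.* Approximate each $M_i$ by a tree and put a truncated exponential perturbation on each edge. We show that the perturbed minimizer on a tree moves $O(\log m_i)$ times the increase of the function it follows. Lemma 3.2 lets us add these bounds. See Appendix A.

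### 3.4 General Feasible Regions

**Theorem 3.5.** *Let $\mathcal X\subseteq\{0,1\}^n$ have $N\ge2$ points and arbitrary weights. There is an algorithm with competitive ratio*

$$O\Big(\log N\cdot\log\min\Big\{N,\frac{2n}{\log N}\Big\}\Big).$$

*Proof sketch.* We describe a decision by a leaf of a tree with at most $N^2$ leaves, together with at most $\log N$ corrected bits. Each decision may have several descriptions, so an offline solution can update its description lazily. This multiplies its switching cost by only $O(\log(2n/\log N))$. We run Algorithm 1 on the descriptions. See Appendix B.

This algorithm builds a hierarchy on all of $\mathcal X$, so unlike Theorem 3.3 it is not a direct reduction to the offline solver.

### 3.5 Lower Bounds on the Competitive Ratio

**Theorem 3.6.** *The following bounds hold for all randomized online algorithms.*

1. *For every $n$ and $\varepsilon>0$, some weights on $\{0,1\}^n$ force ratio at least $n+1-\varepsilon$.*
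2. *For all $m_1,\dots,m_k\ge2$, some product of metrics of these sizes forces ratio $\Omega(\sum_i\log^2m_i)$.*
3. *For all $n$ and $2\le N\le2^n$, some weighted region of $N$ points in $\{0,1\}^n$ forces ratio $\Omega(\log N\cdot\log\min\{N,2n/\log N\})$.*

*Proof sketch.* We add components one at a time, at widely separated scales. A hard instance on the earlier components acts as an objective cost for which the learner pays $r$ times as much as the optimum. One binary variable raises $r$ to nearly $r+1$. A suitable $m$-point component raises it to $r+\Omega(\log^2m)$. See Appendix C.

These bounds persist with exact predictions over any fixed window, because the adversary can separate its cost functions by zero functions.

### 3.6 Extension to Imperfect Predictions

As in Wang et al., assume that $f$ is $L$-Lipschitz in $\theta$. Before choosing $x_t$, the learner sees only a prediction $\hat\theta_t$ and a bound $\epsilon_t\ge\|\hat\theta_t-\theta_t\|$.

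**Corollary 3.7.** *For each ratio $\rho$ in Theorems 3.3–3.5, there is an algorithm with*

$$\mathbb E\,\mathrm{cost}(\mathrm{ALG})\le\rho\,\mathrm{OPT}+2L\sum_{t=1}^T\epsilon_t.$$

*Proof.* Run the algorithm on $\hat f_t=\max\{0,f(\cdot,\hat\theta_t)-L\epsilon_t\}$. Then $\hat f_t\le f_t\le\hat f_t+2L\epsilon_t$. The first inequality shows that the optimum does not increase, and the second bounds the additional cost. ∎

## 4 Conclusion

The worst-case competitive ratio of smoothed online combinatorial optimization grows additively in the components of a decision. For binary variables, a single perturbation of the offline planner is exactly optimal. Our lower bounds use arbitrary costs and widely separated weights. They do not settle the exact constant for equal weights or the ratio for particular costs such as makespan.

## Appendix A: Proof of Theorem 3.4

Throughout, $g_s$ is a function on a finite set that is continuous, piecewise linear and nondecreasing in $s\in[0,T]$. The *leader* is the minimizer of $g_s+\varphi$, and $G(s)$ is the minimum value. Let $G_A(s)$ be the minimum over a subset $A$, and let $\chi_A(s)$ indicate that the leader is in $A$.

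Our perturbations are linear functions of distinct 0/1 vectors representing the states, with independent, absolutely continuous coefficients. No three such vectors are collinear. So almost surely the leader is unique except at finitely many noninteger times, at each of which exactly two states attain the minimum. By the triangle inequality, the leader's movement bounds the switching cost at integer times.

Suppose $g_0=d(a_0,\cdot)+\text{const}$, $g_T\le g_0+\Gamma$, and $\varphi$ is $\frac12$-Lipschitz. Comparing the final leader $a_T$ with $a_0$ gives $d(a_0,a_T)\le\Gamma+\varphi(a_0)-\varphi(a_T)$. Hence

$$d(a_0,a_T)\le2\Gamma.\tag{1}$$

For $u,\delta>0$, put $\eta=\ln(1+1/\delta)$. Let $\mathcal D(u,\delta)$ be the distribution on $[0,u/2]$ with

$$\Pr[\xi>z]=(1+\delta)e^{-2\eta z/u}-\delta.$$

Its density satisfies $p(z)\le(2\eta/u)(\Pr[\xi>z]+\delta)$ for all real $z$.

**Lemma A.1.** *Let $\varphi=\psi-\xi\mathbf 1_A$, where $\psi$ is fixed and $\xi\sim\mathcal D(u,\delta)$. For every fixed Borel set $I$ of times,*

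$$u\,\mathbb E\,\#\{\text{exits of the leader from }A\text{ during }I\}\le2\eta\,\mathbb E\int_I\chi_AG'\,ds+2\eta\delta\int_IG_A'\,ds.$$

*Proof.* We may assume that $A$ and its complement are nonempty. Let $h(s)=\min_A(g_s+\psi)-\min_{A^c}(g_s+\psi)$. The leader is in $A$ when $\xi>h(s)$, so exits are upward crossings of the level $\xi$. A change of variables on each linear piece shows that their expected number is $\int_Ip(h)\max(h',0)\,ds$.

Now $\max(h',0)\le G_A'$, and $G_A'$ does not depend on $\xi$. Apply the density bound and use $\chi_AG_A'=\chi_AG'$ almost everywhere. ∎

Call a rooted tree *balanced* if each nonroot node has at most half as many leaves below it as its parent, and each edge is at most half as long as the edge above it. Weighted stars are balanced.

**Lemma A.2.** *On the $m\ge2$ leaves of a balanced tree there is a random $\frac12$-Lipschitz function $\varphi$ with the following property. If every $g_s$ is 1-Lipschitz, $g_0=d(a_0,\cdot)+\mathrm{const}$, and $g_T\le g_0+\Gamma$, then the expected movement of the leader is $O(\Gamma\log m)$.*

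*Proof.* Identify each node with the set of leaves below it. For a node $v$ with parent $p$ and parent edge of length $u_v$, put

$$\delta_v=\Big(\frac{|v|}{24|p|}\Big)^2,\qquad\eta_v=\ln(1+1/\delta_v).$$

Take $\varphi=-\sum_v\xi_v\mathbf 1_v$ with independent $\xi_v\sim\mathcal D(u_v,\delta_v)$. This function is $\frac12$-Lipschitz.

The depth is at most $\log m$. Since $|p|/|v|\ge2$, we have $\eta_v=O(\log(|p|/|v|))$, so the $\eta_v$ sum to $O(\log m)$ along each root-to-leaf path. Since $\eta_v\delta_v\le\sqrt{\delta_v}$, the products $\eta_v\delta_v$ sum to at most $1/24$ over the children of any node.

Let $Q=\sum_vu_v\,\#\{\text{exits from }v\}$. In each jump, the highest node $v$ that is exited accounts for at least half of that jump's contribution to $Q$.

Let $I_v$ be the set of times at which all best leaves outside $v$ lie in its parent $p$. This set does not depend on $\xi_v$. It contains every time at which $v$ is the highest node exited, and during $I_v$ the leader is in $p$. Applying Lemma A.1 conditionally on the other coefficients gives

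$$\mathbb EQ\le4\,\mathbb E\sum_v\eta_v\int\chi_vG'+4\,\mathbb E\sum_p\sum_{v\text{ child of }p}\eta_v\delta_v\int\chi_pG_v'.\tag{2}$$

The first term is $O(\Gamma\log m)$, because $\int G'\le\Gamma$.

For the second term, consider a maximal interval during which the leader is in $p$. If the interval ends at $T$, then $G_v$ increases on it by at most $\Gamma$. Otherwise it ends with an exit from $p$, so $p$ is not the root. The set $p$ has diameter at most $2u_p$, and $g_s+\varphi$ is $\frac32$-Lipschitz. Thus $0\le G_v-G\le3u_p$ on the interval. Consequently,

$$\int\chi_pG_v'\le\int\chi_pG'+3u_p\,\#\{\text{exits from }p\}+\chi_p(T)\,\Gamma.$$

The second term of (2) is therefore at most $\frac16(2\Gamma\log m+3\,\mathbb EQ)$. The variable $Q$ is bounded, since $g$ has finitely many linear pieces. Rearranging gives $\mathbb EQ=O(\Gamma\log m)$.

Finally, $Q$ is the total upward movement in the tree. The total movement is at most $2Q+d(a_0,a_T)$, and (1) completes the proof. ∎

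*Proof of Theorem 3.4.* Every ultrametric is within constant factors of a balanced tree metric. To see this, round distances up to powers of two and form the cluster tree, in which each internal node has at least two children. Give each edge the diameter of its upper endpoint as its length. Then contract every edge to a child containing more than half of its parent's leaves.

The resulting tree is balanced. On a path between leaves at rounded distance $D$, at least one of the two top edges survives. The new distance therefore lies in $[D,4D]$.

If all components are balanced trees, use independent perturbations from Lemma A.2. By Lemma 3.2, component $i$ has expected switching cost $O(\log m_i)\,\mathrm{OPT}$. Lemma 3.1 bounds the objective cost. This proves the claim for stars and ultrametrics.

For general components we use the theorem of Fakcharoenphol et al. (2004): every $m$-point metric $d$ admits a random ultrametric $d'\ge d$ with $\mathbb Ed'\le O(\log m)\,d$. After balancing and rescaling, we get random balanced tree metrics with $\mathbb E\hat d_i\le d_i$ and $d_i\le O(\log m_i)\,\hat d_i$.

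Run Algorithm 1 with the metric $\sum_i\hat d_i$. The expected optimum for this metric is at most $\mathrm{OPT}$. Component $i$ therefore pays $O(\log^2m_i)\,\mathrm{OPT}$ in expectation in its original metric. ∎

## Appendix B: Proof of Theorem 3.5

Put $K=\log N$. Theorem 3.4 with one component gives $O(K^2)$. It remains to prove the bound $O(KJ)$, where

$$\tau=256,\qquad J=2+\lceil\log_\tau(n/K)\rceil.$$

Order the weights as $u_1\le\dots\le u_n$, and scale the instance so that $u_1=\tau^J$. Let $U_i=u_1+\dots+u_i$. Define the *level* $\ell(i)\ge0$ of variable $i$ by

$$\tau^{\ell(i)+J-1}<U_i\le\tau^{\ell(i)+J}.$$

For $\ell\ge0$, define a pseudometric

$$D_\ell(x,y)=\tau^{-\ell}\sum_ic_{\ell,i}\,u_i|x^i-y^i|,\qquad c_{\ell,i}=\begin{cases}16^{\ell-\ell(i)}&\ell<\ell(i),\\1&\ell(i)\le\ell<\ell(i)+J,\\0&\ell\ge\ell(i)+J.\end{cases}$$

With $H=\ell(n)+J$, we have

$$D_\ell\ge16D_{\ell+1},\qquad D_H=0,\qquad\sum_\ell\tau^\ell D_\ell\le(J+1)\,d.\tag{3}$$

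Let $B_\ell(x,c)$ be the closed $D_\ell$-ball of radius $c$ in $\mathcal X$. For each $\ell$, scan the points $y$ in nonincreasing order of $|B_\ell(y,1)|$. Keep $y$ if its distance to every previously kept point exceeds 2. The unit balls around kept points are disjoint. Each $y$ has a kept point $\pi_\ell(y)$ within distance 2 whose unit ball is at least as large as its own.

An *address* of $x$ is a tuple $z=(z_0,\dots,z_H)$ in which each $z_\ell$ equals $\pi_\ell(y)$ for some $y\in B_\ell(x,\frac12)$. It satisfies

$$D_\ell(x,z_\ell)\le\tfrac52,\qquad|B_\ell(z_\ell,1)|\ge|B_\ell(x,\tfrac12)|.\tag{4}$$

All addresses share the same $z_H$. For distinct addresses, let $\Delta(z,z')=\tau^\ell$, where $\ell$ is the highest level at which they differ. This is an ultrametric.

**Lemma B.1.** *There are at most $N^2$ addresses in total.*

*Proof.* Define

$$q(z)=\prod_{\ell=0}^{H-1}\frac{|B_\ell(z_\ell,1)|}{|B_{\ell+1}(z_{\ell+1},3)|}.$$

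By (3) and (4), every address has $B_\ell(z_\ell,1)\subseteq B_{\ell+1}(z_{\ell+1},3)$. The balls on the left are disjoint for different $z_\ell$. Summing over $z_0$, then $z_1$, and so on gives $\sum_zq(z)\le1$.

Let $z$ be an address of $x$, and put $\nu_\ell=|B_\ell(x,\frac12)|$. By (3) and (4), $B_{\ell+1}(z_{\ell+1},3)\subseteq B_{\ell+2}(x,\frac12)$. Hence $q(z)\ge\prod_{\ell<H}\nu_\ell/\nu_{\ell+2}\ge N^{-2}$. ∎

Let $\widetilde{\mathcal X}$ be the set of pairs $(z,x)$ with $z$ an address of $x$. Variable $i$ is *off* in $(z,x)$ if $x^i\ne z^i_{\ell(i)}$. By (4), the off variables of level $\ell$ have total weight at most $3\tau^\ell$.

**Lemma B.2.** *Every pair has at most $K$ off variables.*

*Proof.* Let $n_\ell$ be the number of variables of level $\ell$. Suppose level $\ell$ has an off variable, and let $i$ be the lightest one. Then $u_i\le3\tau^\ell$, and the level has at most $3\tau^\ell/u_i$ off variables.

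The sums $0,U_1,\dots,U_i$ cross the interval $(\tau^{\ell+J-2},\tau^{\ell+J-1}]$ in steps of at most $u_i$. Since $J\ge2$,

$$n_{\ell-1}\ge\Big\lfloor\frac{\tau^{\ell+J-1}-\tau^{\ell+J-2}}{u_i}\Big\rfloor\ge\frac{\tau^{\ell+J-1}}{2u_i}.$$

So level $\ell$ has at most $6\tau^{1-J}n_{\ell-1}$ off variables. The total is at most $6\tau^{1-J}n\le K$. ∎

**Lemma B.3.** *Let $\Phi$ and $\Phi'$ be the total weights of the off variables in two pairs $(z,x)$ and $(z',x')$. Let $F$ be the total weight of the variables that are off in $(z,x)$ and differ between $x$ and $x'$. Then*

$$\big|d(x,x')-2F-(\Phi'-\Phi)\big|=O(\Delta(z,z')).$$

*Proof.* A variable with $z_{\ell(i)}=z'_{\ell(i)}$ contributes zero to the expression inside the absolute value. This settles the case $z=z'$. Otherwise let $\Delta(z,z')=\tau^\ell$. Only variables with $\ell(i)\le\ell$ remain, and they contribute at most $4\tau^\ell$ to each of $\Phi$ and $\Phi'$.

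Among them, those with $\ell(i)+J\le\ell+1$ have total weight at most $\tau^{\ell+1}$. The others have $c_{\ell+1,i}=1$. Since $z_{\ell+1}=z'_{\ell+1}$, (4) gives $D_{\ell+1}(x,x')\le5$. The remaining variables thus contribute at most $6\tau^{\ell+1}$ to $d(x,x')$, and no more to $F$. ∎

*Proof of Theorem 3.5.* Let $\hat\Delta$ be a balanced tree metric within constant factors of $\Delta$. Give $\widetilde{\mathcal X}$ the metric $\hat\Delta/J+d$ and the costs $f_t(z,x)=f_t(x)$. Start at $x_0$ with address $(\pi_\ell(x_0))_\ell$.

*The offline cost.* Follow an optimal sequence $(y_t)$ in $\mathcal X$. For each level keep a reference point, initially $x_0$, and reset it to $y_t$ whenever their $D_\ell$-distance exceeds $\frac12$. Applying the maps $\pi_\ell$ to the reference points gives an address of $y_t$.

Level $\ell$ is reset at most $2\sum_tD_\ell(y_{t-1},y_t)$ times. By (3), the total $\Delta$-movement is at most $2(J+1)\,\mathrm{OPT}$. So the optimum on $\widetilde{\mathcal X}$ is $O(\mathrm{OPT})$. Let $\Gamma$ be twice this optimum.

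*The algorithm.* Run Algorithm 1 on $\widetilde{\mathcal X}$ and output the decision component. Perturb the address as in Lemma A.2. Independently, perturb the decision by

$$-\sum_{i=1}^n\sum_{b\in\{0,1\}}\xi_{i,b}\,\mathbf 1[x^i=b],\qquad\xi_{i,b}\sim\mathcal D(u_i,K/n)\text{ independent}.$$

Here $\eta=\ln(1+n/K)=O(J)$. The objective cost is at most $\Gamma$.

*The switching cost.* In what follows, sums run over the jumps of the leader on $\widetilde{\mathcal X}$. Lemmas 3.2, A.2 and B.1 give $\mathbb E\sum\Delta=O(JK\Gamma)$.

Let $A_{i,b}$ be the set of pairs with $x^i=b$. Let $I_{i,b}$ be the set of times at which variable $i$ is off in the best pair of $A_{i,b}$, with ties broken by a fixed order. This set does not depend on $\xi_{i,b}$. A jump that changes an off variable $i$ from value $b$ is an exit from $A_{i,b}$ during $I_{i,b}$.

By Lemma B.2, $\sum_{i,b}\chi_{A_{i,b}}\mathbf 1_{I_{i,b}}\le K$ almost everywhere. Lemma A.1 therefore gives

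$$\mathbb E\sum F\le2\eta K\Gamma+2\eta\,\frac Kn\,2n\Gamma=O(JK\Gamma).$$

By Lemma B.3, the switching cost is at most

$$2\sum F+\Phi_{\rm final}-\Phi_{\rm initial}+O\Big(\sum\Delta\Big).$$

The same lemma, applied to the first and last pairs, gives $\Phi_{\rm final}-\Phi_{\rm initial}\le d(x_0,x_T)+O(\sum\Delta)$. By (1), $d(x_0,x_T)\le2\Gamma$. The expected total cost is $O(JK)\,\mathrm{OPT}$. ∎

## Appendix C: Proof of Theorem 3.6

We allow cost functions to take the value $\infty$, provided each is finite somewhere. At the end, $\infty$ can be replaced by the function's largest finite value plus twice the diameter. This helps no algorithm, because a detour to an allowed state costs no more.

The *$r$-cost* of an algorithm is $r$ times its objective cost plus its switching cost. A space with initial point $o$ is *$(r,\rho)$-hard* if there are $P>0$ and a finitely supported distribution of cost sequences such that:

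- the last cost function is finite only at $o$;
- $\mathbb E\,\mathrm{OPT}\le P$, where $\mathrm{OPT}$ uses the ordinary cost;
- every deterministic online algorithm has expected $r$-cost at least $\rho P$.

The last property extends to randomized algorithms by averaging. Independent repetitions show that a $(1,\rho)$-hard space forces competitive ratio at least $\rho$. A single point is $(1,1)$-hard.

**Lemma C.1.** *Suppose $X'$ is $(1,r)$-hard and $X$ is $(r,\rho)$-hard. For every $\varepsilon>0$ and all small $\mu>0$, the product with metric $d_X+\mu d_{X'}$ is $(1,\rho/(1+\varepsilon))$-hard.*

*Proof.* Let $P$ and $P'$ be the two offline bounds, and let $o'$ be the initial point of $X'$. Scale the metric and the costs on $X'$ by $\mu$, and put $c=\mu P'$. By finiteness, there is a constant $C_0$ such that any suffix of a hard sequence on $X'$ can be served online from any state at cost at most $\mu C_0$.

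Split each cost function on $X$ into equal consecutive parts whose finite values are at most $c$. This does not raise the optimum. It does not help an online algorithm either, since one can simulate the parts and move directly to the cheapest state visited.

Replace each part $f$ by a block of costs on the product. Draw a fresh hard sequence $\sigma$ on $X'$. Independently, draw a set $A\subseteq X$ that contains each $x$ with $f(x)<\infty$ with probability $f(x)/c$. Throughout the block, the costs on the fiber $\{x\}\times X'$ are:

- infinite, if $f(x)=\infty$;
- given by $\sigma$, if $x\in A$;
- zero at $o'$ and infinite elsewhere, in all other cases.

Every block ends with the second component at $o'$. The offline solution follows an optimal solution on $X$ and serves $\sigma$ optimally when required. Its expected cost is at most $P$.

Consider an online algorithm of finite cost, and condition on $f$ and the past. Let $x$ and $x^+$ be its first component before and after the block. Let $E$ be the event that this component changes during the block. Let $C$ be the cost of the block, excluding movement in $X$. We claim that

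$$\mathbb E\big[C+(\mu C_0+rc)\mathbf 1_E\big]\ge r\,\mathbb Ef(x^+).\tag{5}$$

If $f(x)=\infty$, then $E$ is certain and (5) holds. Otherwise fix $A\ni x$. Following the second component until $E$ occurs, and then finishing at cost at most $\mu C_0$, is an online algorithm for $\sigma$. Its expected cost is at least $rc$. Hence $\mathbb E[C+\mu C_0\mathbf 1_E]\ge rf(x)$. Since $f(x^+)\le f(x)+c\mathbf 1_E$, (5) follows.

Choose $\mu$ so that $\mu C_0+rc$ is at most $\varepsilon$ times the smallest positive distance in $X$. The states $x^+$ define a randomized online algorithm on $X$. By (5), its expected $r$-cost is at most $1+\varepsilon$ times the expected cost on the product. It is also at least $\rho P$. ∎

**Lemma C.2.** *Two points at distance 1 are $(r,r+1-\varepsilon)$-hard for all $r\ge1$ and $\varepsilon>0$.*

*Proof.* Take a large integer $B$ and put $p=r/(2B)$. Let $\sigma_t\in\{0,1\}$ be a Markov chain that changes state with probability $p$. The function $f_t$ equals $1/B$ at $\sigma_t$ and zero at the other point.

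Let $U_t=\mathbf 1[x_{t-1}=\sigma_t]$. Checking the cases $x_t=\sigma_t$ and $x_t\ne\sigma_t$ gives

$$rf_t(x_t)+d(x_{t-1},x_t)+\mathbb E_tU_{t+1}-U_t\ge p.$$

The expected $r$-cost is therefore at least $pT-1$.

The integer $z_t=B(W_t(1)-W_t(0))$ moves one step up or down according to $\sigma_t$, unless the boundary of $[-B,B]$ blocks it. The irreducible chain $(z_{t-1},\sigma_t)$ has stationary weights 1 on its $4B$ unblocked states and $(1-p)/p$ on its two blocked states. The long-run fraction of unblocked steps is thus $r/(r+1-p)$.

The average of $W_t(0)$ and $W_t(1)$ rises by $p/r$ in unblocked steps and is otherwise unchanged. So $\mathbb E\,\mathrm{OPT}=pT/(r+1-p)+o(T)$. Append a forced return to the initial point, and take $B$ and then $T$ large. ∎

We next define sets $Y_\ell\subseteq\{0,1\}^{6^\ell}$ with unit weights. Let $Y_0=\{0,1\}$. For $Y_{\ell+1}$, divide the variables into six equal blocks. *Branch* $a\in\{0,1,2\}$ visits the blocks in the order $2a,2a+1,\dots,2a+5$ modulo 6. A point belongs to $Y_{\ell+1}$ if, along some branch, one block lies in $Y_\ell$, the earlier blocks are all ones, and the later blocks are all zeros. Thus $|Y_\ell|\le2\cdot18^\ell\le36^\ell$ for $\ell\ge1$.

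**Lemma C.3.** *For all $r\ge1$ and $\ell\ge1$, the space $Y_\ell$ is $(r,r+\alpha^2/3)$-hard, where $\alpha=\ell/216$.*

*Proof.* Fix $\lambda\ge1$. In dimension $D$, write $h=D/6$. A *course of value $A$* is a process generated by a finite tree of coin tosses. At step $i$ it has a set $S_i$, a function $V_i:S_i\to\mathbb R$ and a number $v_i$. For $i\ge1$ it presents a cost function $f_i$ that is finite exactly on $S_i$.

A course starts with $S=\{\mathbf 0\}$ and $V=v=A$. It ends with $S=\{\mathbf 1\}$ and $V=v=0$. We require:

- **(C1)** Every outcome can be served offline at cost at most $(1+\lambda)D$.
- **(C2)** For $x\in S_i$, we have $V_i(x)\le\mathbb E_i\min_{y\in S_{i+1}}\big(d(x,y)+rf_{i+1}(y)+V_{i+1}(y)\big)$.
- **(C3)** $V_i$ is 1-Lipschitz, $|V_i-v_i|\le h$ and $rf_i\le h$ on $S_i$, and $0\le v_i-v_{i+1}\le h$.

By (C2), every online algorithm has expected $r$-cost at least $A$.

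On $Y_0$, keep $S=\{0\}$ and charge a total of $\lambda$ in small parts, with $V=v$ equal to $r$ times the remaining charge. Then request $\{1\}$ at zero objective cost. This course has value $r\lambda\ge1$.

Given a course of value $A\ge D$ in dimension $D$, we build one in dimension $6D$, where the tolerance in (C3) is $6h$. Put

$$m=\lfloor A/(2h)\rfloor,\qquad\gamma=h\sqrt m/2.$$

*Stage 1: separate the branches.* Run one copy of the course in the first block of all three branches, using the same coin tosses. The allowed set is the union of the three copies. Add $5A+\gamma$ to $V$ and $v$.

Identifying the three copies is a 1-Lipschitz map, so (C2) and (C3) are inherited. After this stage and throughout the next, different branches are at distance at least $2D$.

*Stage 2: race.* Prepare independent courses $(S^a,V^a,v^a)$ in the second block of each branch. Let $e_0,e_1,e_2$ be unit vectors in the plane at mutual angles of $120^\circ$, and start with $Z=0\in\mathbb R^2$. In round $j=1,\dots,m$, do the following.

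1. Add to $Z$ a vector of length $h$ orthogonal to $Z$, with a uniformly random sign. Present zero cost on the current allowed set.
2. For each $a$ in turn, advance course $a$ one step at a time while
$$w^a:=v^a+\langle Z,e_a\rangle-(A-jh)>0.$$
The current sets of the other two branches remain allowed at zero cost.

During round $j$, define

$$V=V^a+\langle Z,e_a\rangle+4A+\gamma\quad\text{on branch }a,\qquad v=5A+\gamma-jh.$$

A finished course has $w^a\le2jh-A\le0$, so it is never asked to advance. By induction on $j$, each $w^a$ lies in $[-h,0]$ at the end of a round and in $[-h,2h]$ during it.

Hence $V-v\in[-2h,3h]$, and any two values of $V$ differ by at most $5h<2D$. This proves (C3).

For (C2) there are three cases.

- When $Z$ is updated, Lipschitzness shows that the minimum is $V_{i+1}(x)$, whose mean is $V_i(x)$.
- When $x$ is on a waiting branch, the minimum is likewise $V_{i+1}(x)=V_i(x)$.
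- When $x$ is on the advancing branch, any allowed $y$ on that branch gives at most $D+h+V_{i+1}(y)$. A point on another branch gives at least $2D+V_{i+1}(y)-5h$, which is the same quantity. So the minimum is attained on the advancing branch, where (C2) is inherited.

*Stage 3: keep one branch.* The increments of $Z$ were orthogonal to $Z$, so now $\|Z\|=h\sqrt m$ in every outcome. Some branch $a$ therefore has $c:=\gamma+\langle Z,e_a\rangle\le0$.

Allow only this branch, at zero cost. Keep its $V$ and set $v=v^a+4A+c$. Lipschitzness gives (C2), and $v$ drops by $-w^a\in[0,h]$. Finish its course. Then run fresh courses in its four remaining blocks, with $V$ and $v$ shifted by $3A+c$, $2A+c$, $A+c$ and $c$ respectively.

Finally, replace all $V$ and $v$ by their positive parts. This preserves (C2) and (C3) and makes the final value zero. The offline solution follows the surviving branch through six courses and waits at no cost, which proves (C1).

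*The gain.* The new course has value $6A+\gamma$. Put $R=A/D\ge1$, so that $m=\lfloor3R\rfloor\ge R$. The new ratio $R'=(6A+\gamma)/(6D)$ satisfies

$$R'\ge R+\sqrt R/72,\qquad\text{and hence}\qquad\sqrt{R'}\ge\sqrt R+1/216.$$

On $Y_\ell$ we obtain $R\ge(\sqrt{r\lambda}+\alpha)^2$. Append a forced return to $\mathbf 0$, so that the offline cost is at most $(2+\lambda)6^\ell$. Choosing $\lambda=1+4r/\alpha^2$ gives

$$\frac{(\sqrt{r\lambda}+\alpha)^2}{2+\lambda}=r+\frac{2\alpha\sqrt{r\lambda}+\alpha^2-2r}{2+\lambda}\ge r+\frac{2r+\alpha^2}{3+4r/\alpha^2}\ge r+\frac{\alpha^2}3.\qquad∎$$

*Proof of Theorem 3.6.* Start from a single point and add components by Lemma C.1, making the total loss arbitrarily small. Unused points can always be given infinite cost.

For part 1, add $n$ two-point components and apply Lemma C.2.

For part 2, use $Y_{\lfloor\log_{36}m_i\rfloor}$ as component $i$ when $m_i\ge36$, and two points otherwise. By Lemmas C.2 and C.3, each component adds $\Omega(\log^2m_i)$ to the ratio.

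For part 3, let $K=\log N$ and $\Lambda=\min\{N,2n/K\}$. If $\Lambda<36$, apply part 1 with $\lfloor K\rfloor$ variables. Otherwise put

$$\ell=\lfloor\log_{36}\Lambda\rfloor,\qquad k=\Big\lfloor\frac K{\ell\log36}\Big\rfloor\ge1.$$

A product of $k$ scaled copies of $Y_\ell$ has at most $36^{k\ell}\le N$ points and uses $k6^\ell\le(K/5)(2n/K)\le n$ variables. Pad it to $n$ variables and $N$ points. It forces ratio $\Omega(k\ell^2)=\Omega(K\log\Lambda)$. ∎
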